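# YORKE'S PERIOD BOUND IN $L^p$, $4/3\le p\le 4$, AND CYCLIC SYSTEMS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, a nonconstant $T$-periodic orbit of an $L$-Lipschitz vector field satisfies $TL\ge2\pi$. In general Banach spaces the best constant is $6$. We prove that in $L^p$ the best constant is exactly $2\pi$ whenever $4/3\le p\le4$, and that equality forces a harmonic orbit. For $2\le p\le4$ the same bound holds for projected dynamical systems on order intervals. In that setting we also obtain an asymptotically sharp condition under which a cyclic system of variational inequalities reduces to a single inequality. No monotonicity is assumed. Some restriction on $p$ is necessary: for $1<p<9-\sqrt{61}$ and for $p>9+\sqrt{61}$ we construct an orbit in $L^p$, with a Lipschitz field defined on it, for which $TL<2\pi$.

*2020 Mathematics Subject Classification:* 34C25, 34G20, 47J20, 26D10.

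*Key words and phrases:* Minimal period; System of variational inequalities; Projected dynamical system; Wirtinger inequality; Rearrangement.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a smooth Banach space $E$ with normalized duality mapping $J$. Let $A:C\to E$ be $L$-Lipschitz, and let $\rho_0,\dots,\rho_{m-1}>0$. We study the following cyclic system: find $x_0,\dots,x_{m-1}\in C$ such that, with $x_m=x_0$,

$$\langle\rho_iA(x_i)+x_{i+1}-x_i,\,J(y-x_{i+1})\rangle\ge0,\quad\forall y\in C,\quad 0\le i<m.\tag{1.1}$$

For $m=2$ in a Hilbert space this is the system of Verma [13]. For $m=2$ in a Banach space it is the one-operator case, with $g_1=g_2=I$, of the system of Jeong [9], whose convergence theorem is set in a class of spaces containing $L^p$, $p\ge2$. Call a solution *diagonal* if all the $x_i$ equal one point $x^*$. In that case (1.1) says that

$$\langle A(x^*),J(y-x^*)\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

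The reduction to (1.2) is noted in [9] for Verma's system. We ask when it is forced.

If there is a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$, then by [12] the system (1.1) is equivalent to

$$x_{i+1}=Q_C[x_i-\rho_iA(x_i)].$$

Non-diagonal solutions are therefore cycles of the projection method. For small steps this method follows the projected dynamical system (compare [7])

$$x(t)\in C,\qquad\langle x'(t)+A(x(t)),\,J(y-x(t))\rangle\ge0,\quad\forall y\in C.\tag{1.3}$$

When $C=E$, this is the differential equation

$$x'(t)=-A(x(t)).\tag{1.4}$$

So our question contains the problem of the shortest period $T$ of a nonconstant solution of (1.4).

Yorke [14] proved that $TL\ge2\pi$ in Euclidean space, and Lasota and Yorke [10] extended this to Hilbert spaces. Busenberg, Fisher and Martelli [5, 6] proved that $TL\ge6$ in every Banach space, and showed by an orbit in $L^1$ that $6$ is optimal. They also treated discrete orbits. Nieuwenhuis, Robinson and Steinerberger [11] proved that $TL>6$ in strictly convex spaces. In $L^p$ they obtained explicit bounds that exceed $6$ for approximately $1.43<p<3.35$, but are smaller than $2\pi$ for every $p\ne2$. To our knowledge, the optimal constant in $L^p$ was not known for any $p\in(1,\infty)\setminus\{2\}$. A claim about arbitrary norms on $\mathbb C^n$ made in [15] is discussed in Remark 3.2.

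We prove the following for $E=L^p$.

* If $4/3\le p\le4$, then $TL\ge2\pi$ for (1.4), and this is optimal (Theorem 3.3).
* If $2\le p\le4$ and $C$ is an order interval, the same bound holds for (1.3) (Theorem 3.4). Moreover, (1.1) has only diagonal solutions whenever $L\sum\rho_i<2\pi(1-5L\max\rho_i)$ (Theorem 3.5).
* If $1<p<9-\sqrt{61}\approx1.19$ or $p>9+\sqrt{61}\approx16.81$, the bound $2\pi$ fails for a field defined on the orbit (Theorem 3.6).

As in [5, 11], we integrate the Lipschitz condition over pairs of times. The new point is to use the weight $|\sin((t-s)/2)|^{2-p}$. The resulting seminorm obeys a Wirtinger inequality whose extremals, for suitable $p\ne2$, are still the sine and the cosine.

Section 2 introduces this seminorm and collects the lemmas. Section 3 proves two sharp inequalities for it, derives the period bounds, and gives the counterexamples.

## 2. Preliminaries

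From now on $E=L^p(\Omega)$ is a real Lebesgue space with norm $\|\cdot\|$, and $1<p<\infty$. Thus $J(z)=\|z\|^{2-p}|z|^{p-1}\operatorname{sgn}z$ for $z\neq0$.

**Definition 2.1.** An *order interval* is a nonempty set $C=\{x\in E:\psi_1\le x\le\psi_2\text{ a.e.}\}$, where $\psi_1,\psi_2$ are measurable and may take infinite values.

Truncation is a sunny nonexpansive retraction onto such a set.

**Lemma 2.1.** *Let $C$ be an order interval, $x\in C$ and $w\in E$. If $\langle w,J(y-x)\rangle\ge0$ for all $y\in C$, then $w(y-x)\ge0$ a.e. for each $y\in C$.*

*Proof.* Apply the hypothesis to the element of $C$ that equals $y$ on $\{w(y-x)<0\}$ and $x$ elsewhere. ∎

All integrals over $\mathbb T=\mathbb R/2\pi\mathbb Z$ are taken with respect to normalized measure, and $\bar f$ denotes the mean of $f$. On $(0,\pi)$ put

$$d\nu=\frac2\pi\sin^2\varphi\,d\varphi,\qquad\chi_k(\varphi)=\frac{\sin k\varphi}{\sin\varphi}\quad(k\ge1).$$

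The $\chi_k$ are orthonormal in $L^2(\nu)$, and $\chi_1=1$. Each $\chi_k$ is a polynomial of degree $k-1$ in $\cos\varphi$. Give $M=\mathbb T\times(0,\pi)$ the product probability measure. We write $|\cdot|_r$ for the $L^r$ norm on $\mathbb T$ or on $M$, and set

$$m_q=\int_{\mathbb T}|\cos\theta|^q\quad(q>-1),\qquad\kappa_p=|\sqrt2\cos|_p^2=2m_p^{2/p}.$$

The constant $\kappa_p$ increases with $p$, with $\kappa_2=1$ and $\kappa_4=\sqrt{3/2}$.

**Definition 2.2.** For a function $f$ on $\mathbb T$, let

$$Df(\theta,\varphi)=\frac{f(\theta+\varphi)-f(\theta-\varphi)}{2\sin\varphi},\qquad N_p(f)=|Df|_p.$$

A change of variables gives

$$N_p(f)^p=2^{1-p}\iint_{\mathbb T^2}|f(t)-f(s)|^p\,\Big|\sin\frac{t-s}2\Big|^{2-p}.\tag{2.1}$$

In particular $N_2(f)=|f-\bar f|_2$. By Jensen's inequality we also have

$$|f-\bar f|_p\le2N_p(f)\qquad(p\ge2).\tag{2.2}$$

Let $\mathcal H_k=\operatorname{span}\{\cos k\theta,\sin k\theta\}$. For real $f\in L^2(\mathbb T)$, write $f=\bar f+\sum_{k\ge1}f_k$ with $f_k\in\mathcal H_k$, and put $\sigma_k=|f_k|_2$. The addition formulas give

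$$Df=\sum_{k\ge1}u_k(\theta)\chi_k(\varphi),\qquad u_k=f_k'/k\in\mathcal H_k,\qquad|u_k|_2=\sigma_k,\tag{2.3}$$

with convergence in $L^2(M)$. Hence, for almost every $\theta$,

$$\int Df\,d\nu=u_1(\theta),\qquad\int(Df)^2\,d\nu=\sum_ku_k(\theta)^2.\tag{2.4}$$

Note also that $|u_1|_p^2=\kappa_p\sigma_1^2$.

We identify $u\in L^p(\mathbb T;E)$ with a jointly measurable function $u(t,\omega)$. By Fubini's theorem,

$$\mathcal N(u)^p:=\int_\Omega N_p(u(\cdot,\omega))^p\,d\omega=\int_M\|Du\|^p.$$

If $u$ is Lipschitz and nonconstant, then $0<\mathcal N(u)<\infty$. In that case almost every $u(\cdot,\omega)$ can be taken absolutely continuous, with derivative $u'(\cdot,\omega)\in L^p(\mathbb T)$. If $A$ is $\Lambda$-Lipschitz on the range of $u$, then

$$\mathcal N(A\circ u)\le\Lambda\,\mathcal N(u).\tag{2.5}$$

**Lemma 2.2.** *For $p>1$, put $b_k=\prod_{j=1}^k\frac{2j-p}{2j-2+p}$. Then*

$$\int_{\mathbb T}|\sin\theta|^{p-2}\cos2k\theta=b_km_{p-2},\qquad m_p=\frac{p-1}p\,m_{p-2}.$$

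*If $w\in\mathcal H_k$ with $k\ge2$, then for every $\theta_0$,*

$$\int_{\mathbb T}|\cos(\theta-\theta_0)|^{p-2}w^2\le(1+|b_2|)\,m_{p-2}|w|_2^2.$$

*Proof.* Call the first integral $I_k$. Integrating the derivative of $|\sin\theta|^{p-2}\sin\theta\cos(2k-1)\theta$ over $\mathbb T$ gives

$$(p-1)(I_{k-1}+I_k)=(2k-1)(I_{k-1}-I_k).$$

This proves the first formula. The second follows from $m_p=(I_0-I_1)/2$. Finally, $w^2=|w|_2^2(1+\cos(2k\theta+c))$ for some $c$, and $|b_k|$ is nonincreasing in $k$. ∎

The next lemma is a compactified radial form of Foschi's sharp Strichartz inequality [8]; see also [3]. We include its short proof.

**Lemma 2.3.** *If $F=\sum_{k\ge1}u_k(\theta)\chi_k(\varphi)$ with $u_k\in\mathcal H_k$, then*

$$|F|_4^4\le\frac32\Big(\sum_kk|u_k|_2^2\Big)^2.$$

*Proof.* It suffices to treat finite sums. Write $F=\sqrt2\operatorname{Re}\Phi$, where $\Phi=\sum c_ke^{ik\theta}\chi_k$ and $|c_k|=|u_k|_2$. Integration in $\theta$ shows that $\int\Phi^4=0$.

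In $\int\Phi^3\bar\Phi$, only terms with $k_4=k_1+k_2+k_3$ survive the integration in $\theta$. For these, $\chi_{k_1}\chi_{k_2}\chi_{k_3}$ has degree $k_4-3$ in $\cos\varphi$, so it is orthogonal to $\chi_{k_4}$. Therefore $|F|_4^4=\frac32|\Phi^2|_2^2$.

Now use the identity $\chi_j\chi_k=\sum_{0\le l<\min(j,k)}\chi_{j+k-1-2l}$ and the Cauchy–Schwarz inequality:

$$|\Phi^2|_2^2=\sum_{n}\sum_{l\ge0}\Big|\sum_{\substack{j+k=n\\ j,k>l}}c_jc_k\Big|^2\le\sum_{j,k}|c_jc_k|^2\sum_{0\le l<\min(j,k)}(j+k-1-2l).$$

The last inner sum equals $jk$. ∎

Let $f^*$ be the rearrangement of $f$ that is even and nonincreasing on $[0,\pi]$. We use the rearrangement inequality on the circle [2]: if $K\ge0$ is bounded, even and nonincreasing on $[0,\pi]$, then $\iint1_U(t)1_V(s)K(t-s)$ does not decrease when $U$ and $V$ are replaced by arcs of the same measures centered at $0$.

**Lemma 2.4.** *Let $f\in L^2(\mathbb T)$. Then $N_p(f)\le N_p(f^*)$ for $1<p\le2$, and $N_p(f)\ge N_p(f^*)$ for $p\ge2$.*

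*Proof.* We use the layer-cake argument of [1]. We have

$$(a-b)_+^p=p(p-1)\iint_{\lambda<\mu}(\mu-\lambda)^{p-2}\,1_{\{a>\mu\}}\big(1-1_{\{b>\lambda\}}\big)\,d\lambda\,d\mu.$$

Put $a=f(t)$ and $b=f(s)$, and apply the rearrangement inequality for each pair $\lambda,\mu$. This shows that $\iint|f(t)-f(s)|^pK(t-s)$ does not increase when $f$ is replaced by $f^*$. Monotone convergence extends this to unbounded $K$.

For $p\ge2$, take $K(h)=|\sin(h/2)|^{2-p}$ and use (2.1). For $p\le2$, take $K(h)=1-|\sin(h/2)|^{2-p}$, and note that $\iint|f(t)-f(s)|^p$ is finite and is unchanged by rearrangement. ∎

**Lemma 2.5.** *Let $f$ be absolutely continuous on $\mathbb T$, let $g\in L^p(\mathbb T)$, and suppose that $(f')^2\le gf'$ a.e. Then $|f'|_p\le2|g-c|_p$ for every constant $c$.*

*Proof.* Changing all signs if necessary, assume $c\ge0$. Put $h=|g-c|$.

Where $f'>0$ we have $f'\le c+h$, and hence $(f')^p\le2^ph^p+(2c)^{p-1}f'$. Where $f'<0$ we have $c+|f'|\le h$, and hence $|f'|^p+(2c)^{p-1}|f'|\le2^ph^p$. In both cases

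$$|f'|^p\le2^ph^p+(2c)^{p-1}f'.$$

This also holds where $f'=0$. Integrate and use $\int_{\mathbb T}f'=0$. ∎

## 3. Main results

We first compare $N_p$ with two quadratic quantities. In each comparison, equality holds for $f=\cos$.

**Theorem 3.1.** *Let $f\in L^2(\mathbb T)$ be real. Then*

$$N_p(f)^2\le\kappa_p|f-\bar f|_2^2\quad(1<p\le2),\qquad N_p(f)^2\ge\kappa_p|f-\bar f|_2^2\quad(2\le p\le4).$$

*Proof.* By Lemma 2.4 we may assume that $f=f^*=\bar f+\sum_{k\ge1}a_k\cos kt$. Then $f(t)$ is a nondecreasing function of $\cos t$. Since $\cos(\theta+\varphi)-\cos(\theta-\varphi)=-2\sin\theta\sin\varphi$, the function

$$G=-\frac{Df}{\sin\theta}=\sum_{k\ge1}a_k\frac{\sin k\theta}{\sin\theta}\chi_k(\varphi)$$

is nonnegative.

Let $\mathbb E$ denote expectation with respect to the probability density $|\sin\theta|^p/m_p$ on $M$. Put $X=(\mathbb EG^p)^{2/p}$ and $q=2(p-1)/p$. Then

$$N_p(f)^2=\tfrac12\kappa_pX,\qquad|f-\bar f|_2^2=\tfrac12\sum_ka_k^2.$$

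By (2.4) and Lemma 2.2,

$$\mathbb EG=a_1,\qquad\mathbb EG^2=a_1^2+\frac1q\sum_{k\ge2}(1-b_k)a_k^2.$$

Suppose $1<p\le2$. Then $0<q\le1$ and every $b_k\ge0$. As $G\ge0$, Hölder's inequality gives $\mathbb EG^p\le(\mathbb EG)^{2-p}(\mathbb EG^2)^{p-1}$. By the arithmetic–geometric mean inequality,

$$X\le(a_1^2)^{1-q}(\mathbb EG^2)^q\le(1-q)a_1^2+q\,\mathbb EG^2=a_1^2+\sum_{k\ge2}(1-b_k)a_k^2\le\sum_ka_k^2.$$

Suppose $2\le p\le4$. Then $q\ge1$. Every $b_k\le0$, since its first factor is nonpositive and its other factors are nonnegative. We may assume $X<\infty$. Hölder's inequality between the exponents $1$ and $p$ gives

$$\mathbb EG^2\le(a_1^2)^{1-1/q}X^{1/q}\le\Big(1-\frac1q\Big)a_1^2+\frac Xq.$$

Hence $X\ge a_1^2+\sum_{k\ge2}(1-b_k)a_k^2\ge\sum_ka_k^2$. ∎

**Theorem 3.2.** *Let $f$ be real and absolutely continuous on $\mathbb T$, with $f'\in L^2(\mathbb T)$.*

(i) *If $2\le p\le4$, then $N_p(f)^2\le\kappa_p|f'|_2^2$.*

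(ii) *We have $\kappa_{4/3}|f-\bar f|_2^2\le N_{4/3}(f')^2$.*

*Both inequalities are strict unless $f-\bar f\in\mathcal H_1$.*

*Proof.* (i) Put $F=Df$, $B=\sigma_1^2$ and $S=\sum_{k\ge2}k^2\sigma_k^2$, so that $|f'|_2^2=B+S$. Equality holds if $S=0$, so assume $S>0$. Put $\lambda=B+S/2$. By (2.3) and Lemma 2.3,

$$|F|_2^2-|u_1|_2^2\le\frac S4,\qquad|F|_4^4-|u_1|_4^4\le\frac32(\lambda^2-B^2)\le\frac32S\lambda.\tag{3.1}$$

Let $\tau=(p-2)/2\in[0,1]$. Concavity of $y\mapsto y^\tau$ gives $|z|^{p-2}\le(1-\tau)\lambda^\tau+\tau\lambda^{\tau-1}z^2$. Therefore

$$\Psi(z)=p(p-1)\Big[(1-\tau)\lambda^\tau\frac{z^2}2+\tau\lambda^{\tau-1}\frac{z^4}{12}\Big]-|z|^p$$

is convex. By (2.4) and Jensen's inequality in $\varphi$, we have $\int\Psi(F)\ge\int\Psi(u_1)$. Together with (3.1), this yields

$$|F|_p^p-|u_1|_p^p\le\frac{p(p-1)}8S\lambda^\tau=\frac{p(p-1)}{8\cdot2^\tau}\,S(2B+S)^\tau.\tag{3.2}$$

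The coefficient on the right increases on $[2,4]$, so it is at most $3/4$.

For $0\le u<1$, two applications of the arithmetic–geometric mean inequality give

$$(1-u)(1+u)^\tau=(1-u^2)^\tau(1-u)^{1-\tau}\le1-\tau u^2-(1-\tau)u\le1-u^{1+\tau}.$$

With $u=B/(B+S)$, this reads $S(2B+S)^\tau\le(B+S)^{p/2}-B^{p/2}$. Since $\kappa_p\ge1$, (3.2) implies

$$|F|_p^p\le(\kappa_pB)^{p/2}+\frac34\big[(B+S)^{p/2}-B^{p/2}\big]<\big(\kappa_p(B+S)\big)^{p/2}.$$

(ii) Write $\kappa=\kappa_{4/3}$ and $Df'=\sum v_k\chi_k$, where $v_k\in\mathcal H_k$ and $|v_k|_2=k\sigma_k$. We test $Df'$ against $\beta+W$, where

$$\beta=|v_1|_{4/3}^{2/3}\,|v_1|^{1/3}\operatorname{sgn}v_1,\qquad W=\sum_{k\ge2}w_k\chi_k,\qquad w_k=\frac7{15}\frac{v_k}k.$$

We have $|\beta|_4^2=\int\beta v_1=\kappa\sigma_1^2$. Put $H=\sum_{k\ge2}k|w_k|_2^2$, which is finite. Then

$$\int_M(Df')(\beta+W)=\kappa\sigma_1^2+\frac7{15}\sum_{k\ge2}k\sigma_k^2=|\beta|_4^2+\frac{15}7H=:R.\tag{3.3}$$

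The function $\beta^2$ is a multiple of $|\cos(\theta-\theta_0)|^{2/3}$ for some $\theta_0$. Apply Lemma 2.2 with exponent $8/3$, for which $b_2=-1/14$. This gives

$$\int_M\beta^2W^2\le\frac{15}{14}|\beta|_2^2\sum_{k\ge2}|w_k|_2^2\le\frac{15}{28}|\beta|_4^2H.$$

Also $\int_M\beta^3W=0$, and $4\beta W^3\le2\beta^2W^2+2W^4$ pointwise. By Lemma 2.3,

$$|\beta+W|_4^4\le|\beta|_4^4+8\int_M\beta^2W^2+3|W|_4^4\le|\beta|_4^4+\frac{30}7|\beta|_4^2H+\frac92H^2\le R^2,$$

because $9/2<(15/7)^2$. Hölder's inequality in (3.3) now gives

$$N_{4/3}(f')^2\ge R\ge\kappa\sigma_1^2+\frac{14}{15}\sum_{k\ge2}\sigma_k^2.$$

Finally,

$$\kappa\le|\sqrt2\cos|_1\,|\sqrt2\cos|_2=\frac{2\sqrt2}\pi<\frac{14}{15}.$$

This proves (ii), including the statement about strictness. ∎

We can now prove the period bound.

**Theorem 3.3.** *Let $4/3\le p\le4$, and let $A$ be an $L$-Lipschitz mapping from any subset of $E$ into $E$. Every nonconstant $T$-periodic solution of (1.4) satisfies*

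$$TL\ge2\pi.$$

*If equality holds, then $x(t)=c+u\cos Lt+v\sin Lt$ for some $c,u,v\in E$. If $\dim E\ge2$, equality is attained by a bounded linear operator on $E$.*

*Proof.* Rescale time so that the period is $2\pi$. The Lipschitz constant becomes $\Lambda=TL/2\pi$. Both $x$ and $x'$ are Lipschitz. So for almost every $\omega$, the function $f=x(\cdot,\omega)$ has a bounded derivative.

If $2\le p\le4$, then Theorem 3.2(i), followed by Theorem 3.1 applied to $f'$, gives

$$N_p(f)\le\sqrt{\kappa_p}\,|f'|_2\le N_p(f').$$

If $p=4/3$, then Theorem 3.1, followed by Theorem 3.2(ii), gives

$$N_p(f)\le\sqrt{\kappa_p}\,|f-\bar f|_2\le N_p(f').$$

Integrate the $p$th powers over $\Omega$ and use (2.5):

$$\mathcal N(x)\le\mathcal N(x')\le\Lambda\,\mathcal N(x).$$

Since $0<\mathcal N(x)<\infty$, we obtain $\Lambda\ge1$.

If $\Lambda=1$, then $N_p(f)=N_p(f')$ for almost every $\omega$. The strictness in Theorem 3.2 forces $f-\bar f\in\mathcal H_1$. Hence all Fourier coefficients of $x$ of order at least two vanish.

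If $4/3<p<2$, every separable subspace of $L^p$ embeds linearly and isometrically in $L^{4/3}[0,1]$ by [4]. Transfer the orbit, and the restriction of $A$ to it, by such an embedding, and apply the case $p=4/3$.

Finally, if $\dim E\ge2$, then two disjointly supported unit vectors span a copy of $\ell_p^2$, and there is a norm-one projection $P$ onto it. The mapping $R(a,b)=(b,-a)$ is an isometry of $\ell_p^2$. The operator $A=RP$ has norm one, and $x(t)=(\cos t,\sin t)$ solves (1.4). ∎

Only the orbit enters the hypothesis of Theorem 3.3. The bound therefore passes to every space that embeds linearly and isometrically in a real $L^p$ space.

**Corollary 3.1.** *For $4/3\le p\le4$, the bound $TL\ge2\pi$ holds in real and complex $\ell_p^n$, $\ell_p$ and $L^p$. It also holds in the Sobolev spaces $W^{k,p}$ with the norm $(\sum_{|\alpha|\le k}\|\partial^\alpha u\|_p^p)^{1/p}$.*

We turn to constraints. A solution of (1.3) is a locally absolutely continuous curve in $C$ that satisfies the inequality for almost every $t$. Its velocity may be discontinuous.

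**Theorem 3.4.** *Let $2\le p\le4$, let $C\subset E$ be an order interval, and let $A:C\to E$ be $L$-Lipschitz. Every nonconstant $T$-periodic solution of (1.3) satisfies $TL\ge2\pi$.*

*Proof.* Rescale as before, and put $g(t)=-A(x(t))$. By Lemma 2.1, for almost every $t$ and every real $h$,

$$(x'(t)-g(t))\,(x(t+h)-x(t))\ge0\quad\text{a.e. on }\Omega.$$

Divide by $h$ and let $h\to0$ from each side. This gives $(x')^2=gx'$ a.e. In particular $|x'|\le|g|$, so $x$ is Lipschitz.

Fix $\omega$ outside a null set, write $f=x(\cdot,\omega)$, and keep the letter $g$ for $g(\cdot,\omega)$. Then

$$|f'|_2^2=\int_{\mathbb T}(g-\bar g)f',$$

so $|f'|_2\le|g-\bar g|_2$. Theorems 3.2(i) and 3.1 give

$$N_p(f)\le\sqrt{\kappa_p}\,|f'|_2\le\sqrt{\kappa_p}\,|g-\bar g|_2\le N_p(g).$$

Hence $\mathcal N(x)\le\mathcal N(g)\le\Lambda\mathcal N(x)$, and so $\Lambda\ge1$. ∎

**Theorem 3.5.** *Let $2\le p\le4$, let $C\subset E$ be an order interval, and let $A:C\to E$ be $L$-Lipschitz, with $L>0$. Put $\delta=L\max_i\rho_i$. If*

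$$L\sum_{i=0}^{m-1}\rho_i<2\pi(1-5\delta),\tag{3.4}$$

*then every solution of (1.1) is diagonal, and so solves (1.2). For $C=E$ and $\dim E\ge2$, the constant $2\pi$ cannot be increased.*

*Proof.* Suppose that there is a non-diagonal solution. By (3.4), $\delta<1/5$. Rescale $A$ and the $\rho_i$ so that $\sum\rho_i=2\pi$ and the products $\rho_iA$ are unchanged. Then $\delta$ is unchanged, and the new Lipschitz constant $\Lambda$ satisfies $\Lambda<1-5\delta$.

Divide $\mathbb T$ into consecutive intervals $I_i$ of lengths $\rho_i$. Let $x:\mathbb T\to C$ run affinely from $x_i$ to $x_{i+1}$ on $I_i$. Define

$$g(t)=-A(x_i)\quad(t\in I_i),\qquad h(t)=-A(x(t)),\qquad e=g-h.$$

Lemma 2.1, applied to (1.1) with $y=x_i$, gives $(x')^2\le gx'$ a.e. The Lipschitz condition gives $\|e(t)\|\le\delta\|x'(t)\|$.

For almost every $\omega$, the scalar sections, with $f=x(\cdot,\omega)$, satisfy

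$$|f'|_2\le|g-\bar h|_2\le|h-\bar h|_2+|e|_2.$$

Since $\sqrt{\kappa_p}<5/4$, Theorems 3.1 and 3.2(i) imply $N_p(f)\le N_p(h)+\frac54|e|_p$. Write $\|\cdot\|_*$ for the norm of $L^p(\mathbb T\times\Omega)$. Minkowski's inequality and (2.5) give

$$\mathcal N(x)\le\Lambda\mathcal N(x)+\tfrac54\|e\|_*.\tag{3.5}$$

Next apply Lemma 2.5 with $c=\bar h(\omega)$, and then (2.2) and (2.5):

$$\|e\|_*\le\delta\|x'\|_*\le2\delta\|g-\bar h\|_*\le2\delta\|e\|_*+4\delta\Lambda\mathcal N(x).$$

Substitute the resulting bound for $\|e\|_*$ into (3.5) and divide by $\mathcal N(x)$. We get

$$1\le\Lambda\Big(1+\frac{5\delta}{1-2\delta}\Big),\qquad\text{so}\qquad\Lambda\ge\frac{1-2\delta}{1+3\delta}\ge1-5\delta.$$

This is a contradiction.

For sharpness, let $R_m$ be the rotation matrix through the angle $2\pi/m$, acting on $\ell_p^2\subset E$. With $P$ as in Theorem 3.3, take $A=(I-R_m)P$ and $\rho_i=1$. The points $x_i=R_m^i(1,0)$ form a non-diagonal solution for $m\ge2$. We may take

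$$L=\sin\frac{2\pi}m+1-\cos\frac{2\pi}m.$$

As $m\to\infty$, we have $mL\to2\pi$ and $\delta\to0$. ∎

The last theorem shows that Theorem 3.3 does not extend to all $p$.

**Theorem 3.6.** *Suppose that $1<p<9-\sqrt{61}$ or $9+\sqrt{61}<p<\infty$. There are a smooth closed curve in a six-dimensional subspace of $L^p(\mathbb T)$ and an $L$-Lipschitz mapping $A$ on that curve such that the curve is a nonconstant $T$-periodic solution of (1.4) with $TL<2\pi$.*

*Proof.* The hypothesis says that $\Delta=p^2-18p+20>0$. Put

$$c=-\frac{\Delta}{8(p-2)},\qquad f(t)=\sin t+\varepsilon\sin2t+\varepsilon^2c\sin3t,\qquad x(t)=f(\cdot+t).$$

By (2.3),

$$Df(\theta,\varphi)=\cos\theta+\varepsilon\chi_2\cos2\theta+\varepsilon^2c\chi_3\cos3\theta,$$

$$Df'(\theta-\tfrac\pi2,\varphi)=\cos\theta+2\varepsilon\chi_2\sin2\theta-3\varepsilon^2c\chi_3\cos3\theta.$$

Taylor's formula and Lemma 2.2 give, uniformly for bounded $a$ and $b$,

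$$\int_{\mathbb T}|\cos\theta+\varepsilon a\cos2\theta+\varepsilon^2b\cos3\theta|^p=m_p+\varepsilon^2(p-1)m_{p-2}\Big[\frac p4(1+b_2)a^2+\frac{p-2}{p+2}\,b\Big]+o(\varepsilon^2).$$

The same formula holds with $\sin2\theta$ in place of $\cos2\theta$ and $1-b_2$ in place of $1+b_2$. There is no term of order $\varepsilon$, because $|\cos\theta|^{p-2}\cos\theta$ has only odd harmonics. For $p<2$ the expansion is justified by dominated convergence, using

$$\big||y+z|^p-|y|^p-p|y|^{p-2}yz\big|\le C_p|y|^{p-2}z^2\qquad(y\ne0).$$

Since $b_2=\frac{(p-2)(p-4)}{p(p+2)}$, we have $\frac p4(3-5b_2)=-\frac{\Delta}{2(p+2)}$. Also $\chi_2^2-\chi_3=1$. Subtracting the two expansions therefore gives, uniformly in $\varphi$,

$$\begin{aligned}\int_{\mathbb T}|Df'(\cdot,\varphi)|^p-\int_{\mathbb T}|Df(\cdot,\varphi)|^p&=\varepsilon^2(p-1)m_{p-2}\Big[\frac p4(3-5b_2)\chi_2^2-4c\,\frac{p-2}{p+2}\chi_3\Big]+o(\varepsilon^2)\\&=-\varepsilon^2\,\frac{(p-1)m_{p-2}\Delta}{2(p+2)}+o(\varepsilon^2).\end{aligned}$$

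Both integrals tend to $m_p$ uniformly in $\varphi$. So for small $\varepsilon>0$ there is $L<1$ such that

$$|Df'(\cdot,\varphi)|_p\le L\,|Df(\cdot,\varphi)|_p\quad\text{for all }\varphi\in(0,\pi).$$

This says exactly that $\|x'(t)-x'(s)\|\le L\|x(t)-x(s)\|$ for all $s,t$. Thus $A(x(t))=-x'(t)$ is well defined and $L$-Lipschitz on the curve, whose period is $2\pi$. ∎

**Remark 3.1.** We have not determined the optimal constant in $L^p$ for any $p$ outside $[4/3,4]$ with $1<p<\infty$. In particular, we do not know whether it equals $2\pi$ for $9-\sqrt{61}\le p<4/3$ or for $4<p\le9+\sqrt{61}$. Theorems 3.4 and 3.5 are proved only for order intervals and $2\le p\le4$.

**Remark 3.2.** The field in Theorem 3.6 is defined only on the orbit, but it yields globally defined examples for large exponents. Fix one such curve and embed its span almost isometrically in some $\ell_\infty^n$, so that the Lipschitz constant $L'$ is still less than one. Extend the field to $\ell_\infty^n$ coordinatewise, with the same constant. On $\ell_q^n$ the extension has Lipschitz constant at most $n^{1/q}L'$, which is less than one for all large $q$.

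Composing with the real part gives such an example on complex $\ell_\infty^n$ as well. Hence the value $2\pi$, claimed in [15] for every norm on $\mathbb C^n$, cannot be a lower bound for all Lipschitz fields.
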